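# A Short Convergence Proof for Federated Learning with Within-Round Learning Rate Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDecay is a variant of federated averaging in which the learning rate decreases within each round of local training. Its $\mathcal O(N^{-1})$ convergence theorem was derived from five lemmas about an auxiliary average of the local models. We replace that argument with one descent inequality for a whole round and a short induction. With two or more local steps, the proof treats full and partial participation together and needs no auxiliary average, variance calculation, or measure of heterogeneity. It gives the stated bound with its exact constants and improves the dependence on the number of local steps from quadratic to linear. With one local step, the printed bound is false because two factors are missing. We give counterexamples and prove the corrected bound by the same induction.

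## 1 Introduction

In Federated Learning (FL), users train copies of a shared model on their own data, and a server periodically averages the results. The standard method is FedAvg (McMahan et al., 2017). The paper *Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling*, called the FedDecay paper below, generalizes FedAvg by letting the learning rate decay over the $K$ local steps of a round. Its Theorem 1 bounds the optimality gap after $N$ rounds by an explicit quantity of order $1/N$.

The existing proof follows Li et al. (2020). It tracks the distance from the optimum to an average of the local models at every local step. It estimates gradient noise, heterogeneity, disagreement between users, and user sampling separately, and it quotes the central one-step inequality from that earlier work.

We show that these separate estimates are unnecessary. Let $\gamma$ be the sum of the learning rates in a round, and let $G$ be the assumed root-mean-square bound on stochastic gradients. In root mean square, no model moves farther than $\gamma G$ during the round, whichever users are sampled. For $L$-smooth objectives, all four effects together then cost at most $L\gamma^2G^2$ in objective value. For $K\ge2$, this single estimate is already stronger than the theorem requires.

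Section 2 reviews earlier analyses. Section 3 gives the setting and the theorem, and Section 4 compares the proofs. Appendix A contains the complete proof, which quotes no result from the optimization literature. Appendix B shows that our corrections to the printed statement are necessary.

## 2 Related Work

One family of analyses follows the average of the local models between communications (Stich, 2019; Yu et al., 2019; Li et al., 2020). Li et al. (2020) prove the result closest to ours, with user sampling and the same four assumptions. We borrow their device of letting unsampled users train hypothetically. The shortest arguments we know in this family are those of Yu et al. (2019), who also work with function values and bounded gradients, and Wang et al. (2021, Section 6.1). Both concern full participation.

A second family treats each round as one perturbed step (Karimireddy et al., 2020; Wang et al., 2020; Wang et al., 2026). In particular, Wang et al. (2020) allow unequal weights on the local gradients, which includes within-round decay. These works avoid the bounded-gradient assumption. In exchange, they bound the local drift recursively and require the total local learning rate of a round to be of order at most $1/L$.

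Our ingredients are classical. Bertsekas & Tsitsiklis (2000) analyze a cycle of the incremental gradient method as one gradient step whose error is proportional to the step size, and our Lemma 1 adapts that idea. Li et al. (2020) offer a similar picture as intuition. Gradient domination goes back to Polyak (1963), and its combination with a $1/n$ induction is standard for stochastic gradient descent (SGD); see Karimi et al. (2016) and Bottou et al. (2018). Bounding the initial error through $G$ appears in Rakhlin et al. (2012). Our contribution is to show that these tools suffice for the FedDecay theorem, with its schedule, sampling, and constants.

## 3 Methodology

Users $i\in C=\{1,\dots,M\}$ have differentiable objectives $F_i$ on a Euclidean space and weights $p_i\ge0$ that sum to one. The objective $F=\sum_ip_iF_i$ has minimizer $\theta^*$ and minimum $F^*$. We write $\theta_g^{(n)}$ for the global model after $n$ rounds and set

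$$e_n=\mathbb E\big[F(\theta_g^{(n)})\big]-F^*,\qquad \Delta=\mathbb E\big\|\theta_g^{(0)}-\theta^*\big\|^2 .$$

### 3.1 A Communication Round as a Single Step

**Local Updates.** In round $n=0,1,\dots$, user $i$ starts at $\theta_i^{(n,0)}=\theta_g^{(n)}$ and computes

$$\theta_i^{(n,k+1)}=\theta_i^{(n,k)}-\alpha_n\beta_k\,g_i^{(n,k)},\qquad k=0,\dots,K-1. \tag{1}$$

Mini-batches are drawn independently across users and steps. Given the past, the stochastic gradient $g_i^{(n,k)}$ has mean $\nabla F_i(\theta_i^{(n,k)})$. We define these quantities for every user, although the server uses only the sampled ones.

**Aggregation.** The server draws a uniformly random set $S\subseteq C$ of size $m$, independently of the past and of the mini-batches, and sets

$$\theta_g^{(n+1)}=\sum_{i}w_i\,\theta_i^{(n,K)},\qquad w_i=\frac Mm\,p_i\,\mathbf 1\{i\in S\}. \tag{2}$$

The $p_i$ are arbitrary under full participation. Under partial participation they equal $1/M$, as in Lemma 5 of the FedDecay paper and Theorem 3 of Li et al. (2020); otherwise Equation 2 would not be an average. In both cases,

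$$w_i\ge0,\qquad \sum_iw_i=1,\qquad \mathbb E\,w_i=p_i. \tag{3}$$

A round is therefore the single step

$$\theta_g^{(n+1)}=\theta_g^{(n)}-\delta_n,\qquad \delta_n=\sum_{i,k}w_i\,\alpha_n\beta_k\,g_i^{(n,k)}. \tag{4}$$

### 3.2 Convergence of FedDecay

**Assumptions.** We use the four assumptions of the FedDecay paper. They hold for all users $i$, points $x,y$, rounds $n$, and local steps $k$.

**Assumption 1** (Smoothness). $F_i(y)\le F_i(x)+\langle\nabla F_i(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Assumption 2** (Strong Convexity). $F_i(y)\ge F_i(x)+\langle\nabla F_i(x),y-x\rangle+\frac\mu2\|y-x\|^2$, where $\mu>0$.

**Assumption 3** (Bounded Variance). $\mathbb E\|g_i^{(n,k)}-\nabla F_i(\theta_i^{(n,k)})\|^2\le\sigma_i^2$.

**Assumption 4** (Bounded Second Moment). $\mathbb E\|g_i^{(n,k)}\|^2\le G^2$.

The last two are needed only as unconditional expectations along the iterates.

**Learning Rates.** Let $\beta_0\ge\dots\ge\beta_{K-1}>0$, and write $b=\beta_{K-1}$ and $\kappa=L/\mu\ge1$. The original proof normalizes $\beta_0=1$. Some normalization is necessary (Appendix B.1), and we assume only the weaker condition $b\le1$. The prescribed schedule is then

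$$\alpha_n=\frac{3}{\mu b\,(n+d)},\qquad d=\max\Big\{\frac{12\kappa}{b},\,4-\frac2K\Big\}=\frac{12\kappa}{b}. \tag{5}$$

**Convergence Guarantee.** The bound printed in the FedDecay paper is

$$e_N\le\frac{\kappa}{N+d-2}\left(\frac{9(B+D)}{2\mu b^2}+\frac{1/K+d-2}{2}\,\Delta\right), \tag{6}$$

where

$$B=\sum_ip_i^2\sigma_i^2+6L\Gamma+2\Big(\frac{G(K-1)\beta_0}{b}\Big)^2,\qquad D=\frac{M-m}{m(M-1)}. \tag{7}$$

Here $\Gamma=F^*-\sum_ip_i\min F_i\ge0$, and $D=0$ under full participation. We obtain this bound from a stronger one.

**Theorem 1** (Convergence of FedDecay). *Suppose that Assumptions 1 to 4 hold and the learning rates follow Equation 5. Define*

$$V=\begin{cases}K\max\{1,\beta_0\}\,G^2,&K\ge2,\\[2pt] \sum_ip_i^2\sigma_i^2+DG^2,&K=1,\end{cases}\qquad A=\max\Big\{\frac{9\kappa V}{2\mu b},\ (d-1)e_0\Big\}. \tag{8}$$

*Then, for every $N\ge0$,*

$$e_N\le\frac{A}{N+d-1}. \tag{9}$$

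*Moreover:*

*(a) If $K\ge2$, then $A=9\kappa V/(2\mu b)$ and Equation 6 holds exactly as printed. It remains true when the terms involving $\sigma_i$, $\Gamma$, $D$, and $\Delta$ are deleted.*

*(b) If $K=1$, then Equation 6 holds with $DG^2$ in place of $D$ and $\mu\Delta$ in place of $\Delta$.*

Neither correction in part (b) can be omitted, as Appendix B.1 shows. Both factors appear in the corresponding theorem of Li et al. (2020). In the FedDecay paper, $G^2$ is present in Lemma 5 but absent from $D$, and $\mu$ is lost when $2/\mu$ is factored out near the end of the full-participation proof.

For $K\ge2$ and $\beta_0=1$, Equation 9 reads

$$e_N\le\frac{9\kappa KG^2}{2\mu b\,(N+d-1)}.$$

Thus the factor $(K-1)^2/b^4$ in the gradient term of Equation 6 improves to $K/(2b)$. Appendix B.2 shows that linear growth in $K$ is unavoidable for this schedule.

## 4 Comparison with Existing Proofs

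Table 1 lists what each argument establishes before solving its final recursion. The three middle rows prove different statements. We include them as the natural starting points for a shorter proof.

| Analysis | Sequence followed | Intermediate estimates | Condition on the local rate $\eta$ | User sampling |
|---|---|---|---|---|
| FedDecay paper; Li et al. (2020) | Auxiliary average | One-step progress, noise, drift, sampling mean, sampling variance | $\eta\le1/(4L)$ | Separate argument |
| Yu et al. (2019) | Auxiliary average | Drift, noise, descent by a polarization identity | $\eta\le1/L$ | Not covered |
| Wang et al. (2021) | Auxiliary average | Per-round progress, drift | $\eta=\mathcal O(1/L)$ | Not covered |
| Wang et al. (2026) | Global model | Eight lemmas, under weaker assumptions | $\eta=\mathcal O(1/(KL))$ | Separate lemmas |
| **This work**, $K\ge2$ | Global model | Lemma 1 | None in Lemma 1 | Equation 3 only |

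Table 1: Ingredients of convergence proofs for local training. For $K=1$, we replace Lemma 1 with the usual variance calculation for mini-batch SGD.

**Source of the Savings.** First, we compare each local model with the start of its round, so the drift bound is just the triangle inequality. Second, the bias caused by drift is paired with $\nabla F$, which Assumption 4 also bounds. Cauchy–Schwarz then controls it directly, and no term has to be absorbed by a small learning rate. Third, the server step is a multiple of a convex combination of stochastic gradients. One use of Jensen's inequality therefore covers noise, heterogeneity, and sampling.

**Large Rounds.** The lack of a step-size condition matters here. Under Equation 5, the learning rates of the first round sum to $\sum_k\beta_k/(4L)$, which equals $K/(4L)$ for FedAvg. Analyses that require $K\eta=\mathcal O(1/L)$ do not cover this schedule for large $K$.

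## 5 Concluding Remarks

**Limitations.** Like the original theorem, our proof depends on Assumption 4, so it does not replace analyses that dispense with bounded gradients. For $K\ge2$, our bound shows no gain from averaging over more users. The same is true of the $G^2$ term in Equation 6. The result concerns the shared model and says nothing about performance after fine-tuning.

**Conclusion.** The convergence of FedDecay follows from viewing each round as one gradient step with an error of at most $L\gamma^2G^2$ in objective value. Within-round decay enters this estimate only through the total learning rate $\gamma$. For $K\ge2$, the proof applies unchanged to any independent aggregation weights that satisfy Equation 3, including plain averaging over users drawn with replacement with unequal probabilities $p_i$.

## References

*Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling.* Manuscript, cited as the FedDecay paper.

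D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2), 2018.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020. arXiv:1907.02189.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4), 1963.

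A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020. arXiv:2007.07481.

J. Wang et al. A field guide to federated optimization. arXiv:2107.06917, 2021.

Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. *AAAI*, 2019. arXiv:1807.06629.

## A Supplementary Proofs

### A.1 Descent Over One Round

Fix a round $n$ and drop it from the notation. Write

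$$\eta_k=\alpha_n\beta_k,\qquad \gamma=\sum_{k=0}^{K-1}\eta_k,\qquad h=\nabla F(\theta_g),\qquad a=\mathbb E\|h\|^2 .$$

As an average of the $F_i$, the function $F$ satisfies Assumptions 1 and 2. We use two textbook facts, both verified in Appendix A.3: each $\nabla F_i$ is $L$-Lipschitz, and $2\mu(F-F^*)\le\|\nabla F\|^2$. Since $h=\mathbb E[\sum_ip_ig_i^{(0)}\mid\theta_g]$, the second fact and Jensen's inequality give, in every round,

$$2\mu e_n\le a\le G^2. \tag{10}$$

Smoothness applied to Equation 4 gives

$$e_{n+1}\le e_n-\mathbb E\langle h,\delta\rangle+\tfrac L2\,\mathbb E\|\delta\|^2. \tag{11}$$

**Lemma 1** (One Round). *For any positive local learning rates,*

$$e_{n+1}\le e_n-\gamma a+L\gamma^2G^2 .$$

*Proof.* The vector $\delta/\gamma$ is a convex combination of the $g_i^{(k)}$, with coefficients independent of them. Hence $\mathbb E\|\delta\|^2\le\gamma^2G^2$.

By Equation 1 and the triangle inequality, $(\mathbb E\|\theta_i^{(k)}-\theta_g\|^2)^{1/2}\le G\sum_{j<k}\eta_j$. Unbiasedness, the Lipschitz property, and Cauchy–Schwarz with $a\le G^2$ therefore give

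$$\mathbb E\langle h,g_i^{(k)}\rangle=\mathbb E\langle h,\nabla F_i(\theta_i^{(k)})\rangle\ge\mathbb E\langle h,\nabla F_i(\theta_g)\rangle-LG^2\sum_{j<k}\eta_j .$$

Multiply by $p_i\eta_k$ and sum over $i$ and $k$. The left side becomes $\mathbb E\langle h,\delta\rangle$, because $w_i$ has mean $p_i$ and is independent of $(h,g_i^{(k)})$. Since $\sum_k\sum_{j<k}\eta_j\eta_k\le\gamma^2/2$, we obtain

$$\mathbb E\langle h,\delta\rangle\ge\gamma a-\tfrac12L\gamma^2G^2 .$$

Substitute both estimates into Equation 11. $\square$

### A.2 Proof of Theorem 1

We first show that

$$e_{n+1}\le(1-\mu\gamma)\,e_n+\mu\gamma\cdot\kappa\alpha_nV. \tag{12}$$

**Several Local Steps.** If $K\ge2$, then $\gamma G^2\le\alpha_nK\beta_0G^2\le\alpha_nV$. Equation 12 follows from Lemma 1 and Equation 10.

**One Local Step.** If $K=1$, the method is mini-batch SGD. We have $\mathbb E\langle h,\delta\rangle=\gamma a$ and $\gamma\le\alpha_n\le1/(4L)$. Under partial participation, a given user is sampled with probability $m/M$ and a given pair with probability $m(m-1)/(M(M-1))$. Hence

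$$\mathbb E[w_iw_j]=(1-D)p_ip_j+Dp_i\mathbf 1\{i=j\},$$

and this identity is trivial under full participation. The users' gradient errors are conditionally independent and centered, so

$$\gamma^{-2}\,\mathbb E\|\delta\|^2=(1-D)\,\mathbb E\Big\|\sum_ip_ig_i^{(0)}\Big\|^2+D\sum_ip_i\,\mathbb E\|g_i^{(0)}\|^2\le a+\sum_ip_i^2\sigma_i^2+DG^2=a+V .$$

Equation 11 now gives $e_{n+1}\le e_n-\gamma a/2+L\gamma\alpha_nV$, and Equation 12 follows from Equation 10.

**Induction.** Let $u_n=A/(n+d-1)$, so that $e_0\le u_0$. Equations 5 and 8 give

$$\mu\gamma\ge\mu\alpha_nb=\frac3{n+d},\qquad \kappa\alpha_nV\le\tfrac23u_{n+1}\le\tfrac23u_n .$$

Suppose that $e_n\le u_n$. If $\mu\gamma\le1$, then Equation 12 yields

$$e_{n+1}\le\Big(1-\frac{\mu\gamma}3\Big)u_n\le\Big(1-\frac1{n+d}\Big)u_n=u_{n+1}.$$

If $\mu\gamma>1$, then necessarily $K\ge2$, and Equation 10 yields $e_{n+1}\le G^2/(2\mu)\le\gamma G^2\le\alpha_nV\le u_{n+1}$. This proves Equation 9.

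**Constants.** Let $K\ge2$. Equation 10 and $V\ge2G^2$ give

$$(d-1)e_0\le\frac{6\kappa G^2}{\mu b}\le\frac{9\kappa V}{2\mu b},$$

which identifies $A$. Since $K\le2(K-1)^2$ and $\max\{1,\beta_0\}\le(\beta_0/b)^2$, the number $V$ is at most the last term of $B$. Together with $1/b\le1/b^2$, this proves part (a).

Let $K=1$. Then $V\le B+DG^2$, and smoothness gives $e_0\le L\Delta/2=\kappa\mu\Delta/2$. Bounding the maximum in Equation 8 by the sum proves part (b). $\square$

### A.3 The Two Textbook Facts

Minimizing both sides of Assumption 2 for $F$ over $y$ gives $F^*\ge F(x)-\|\nabla F(x)\|^2/(2\mu)$.

For the Lipschitz property, put $z=(\nabla F_i(x)-\nabla F_i(y))/L$. Convexity at $x$ and two uses of Assumption 1 give

$$\langle\nabla F_i(x),y+z-x\rangle\le F_i(y+z)-F_i(x)\le\langle\nabla F_i(x),y-x\rangle+\langle\nabla F_i(y),z\rangle+\tfrac L2\big(\|y-x\|^2+\|z\|^2\big).$$

Thus $L\|z\|^2\le\frac L2(\|y-x\|^2+\|z\|^2)$, which is $\|z\|\le\|y-x\|$.

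## B Supplementary Results

### B.1 Necessity of the Corrections

Work on the real line with $p_i=1/M$ and $\beta_k=b$ for all $k$. Give each user two data points with losses $\mu\theta^2/2\pm\sigma\theta$, and draw one of them at each step. Then $F_i(\theta)=\mu\theta^2/2$, $\kappa=1$, $\Gamma=0$, and $\sigma_i=\sigma$.

In each example below, every learning rate is at most $1/\mu$. All iterates therefore stay in $[-R,R]$, where $R=\max\{|\theta_g^{(0)}|,\sigma/\mu\}$, and Assumption 4 holds with $G=\mu R+\sigma$. We test Equation 6 at $N=1$.

- **The factor $\mu$.** Take $K=b=1$, $M=m=2$, $\mu=2$, $\sigma=0$, and $\theta_g^{(0)}=1$. Then $d=12$, $B=D=0$, and $\theta_g^{(1)}=3/4$. Hence $e_1=9/16$, while the printed bound is $1/2$.

- **The factor $G^2$.** Take $K=b=\mu=1$, $M=100$, $m=1$, $\sigma=10$, and $\theta_g^{(0)}=0$. Then $d=12$, $B=D=1$, and $\theta_g^{(1)}=\pm5/2$. Hence $e_1=25/8$, while the printed bound is $9/11$.

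- **The normalization of $\beta$.** Take $K=M=2$, $m=\mu=\sigma=1$, $b=10$, and $\theta_g^{(0)}=0$. The maximum defining $d$ now equals $3$, and $G=2$, $B=17/2$, $D=1$. Both steps of the first round have learning rate one, so $\theta_g^{(1)}=\pm1$. Hence $e_1=1/2$, while the printed bound is $171/800$.

### B.2 Sharpness in the Number of Local Steps

Take two equally weighted users with objectives $(\theta-1)^2/2$ and $(\theta+1)^2/2$ and exact gradients. Let $m=1$, $K\ge2$, $\beta_k=1$ for all $k$, and $\theta_g^{(0)}=1$. The iterates stay in $[-1,1]$, so we may take $G=2$, and Theorem 1 gives $e_N\le18K/(N+11)$.

Put $\lambda_n=1-(1-\alpha_n)^K$, which decreases in $n$. A round maps $\theta$ to $(1-\lambda_n)\theta\pm\lambda_n$ with an independent fair sign, so

$$e_{n+1}=(1-\lambda_n)^2e_n+\lambda_n^2/2 .$$

We have $e_0=1/2\ge\lambda_0/4$. If $e_n\ge\lambda_n/4$, then $e_{n+1}\ge\lambda_n(1+\lambda_n^2)/4\ge\lambda_{n+1}/4$. Since $N\lambda_N\to3K$, it follows that $\liminf_{N\to\infty}Ne_N\ge3K/4$. The linear dependence on $K$ in Theorem 1 therefore cannot be improved in general.
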